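# Chaotic Optimal Strategies for Respondent-Driven Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive respondent-driven sampling (RDS) chooses each participant's coupons so as to maximize a cumulative outcome. We ask whether the optimal choice settles down when the end of the study is far away, as it does in a discounted Markov decision process. It need not. When recruits come from two communities, there is a sharp threshold at two recruits per participant. Below it, the optimal strategy is asymptotically of period at most two. Above it, the strategy can be chaotic, and the Gaussian–logistic working model of Weltz et al. (2025) can make any binary sequence appear among the optimal coupons. With a binary covariate, the optimal strategy has positive entropy $\chi$ for almost every parameter in an open set. This entropy determines the cost of learning. For a study of size $n$ with $m$ recruits per participant, the best attainable regret is $n^{2\chi/(\log m+2\chi)+o(1)}$ almost everywhere in that set, and a pilot study of data-driven length attains it. Arbitrary coupon sequences also occur under a fixed budget and random arrival times, for every $m>1$.

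---

Respondent-driven sampling (RDS) reaches a hidden population through coupons that participants pass to their peers (Heckathorn, 1997). The choice of coupon affects who enrolls next, so it can be used to steer a study. McFall et al. (2021) do this with a pilot sample. Weltz et al. (2025) model recruitment as a controlled branching process and update the allocation by reinforcement learning. Pan et al. (2026) and Kong et al. (2026) give approximate planners for the number of coupons.

The policy search implemented by Weltz et al. runs over rules that depend only on a participant's covariates and are held fixed over the simulated future. They remark that the *estimated* optimal strategy need not converge. We ask a prior question. If the model were known, would the optimal rule converge as the amount of study remaining grows?

For ordinary finite decision processes, turnpike theorems answer this question. Under discounting, long-horizon decisions are optimal for the infinite horizon (Shapiro, 1968; Feinberg and He, 2025). Without discounting, value iteration is asymptotically periodic (Schweitzer and Federgruen, 1977). A branching decision process (Pliska, 1976) replaces the discount factor by the mean number of offspring $m$, which exceeds one in RDS. Fast mixing can offset this (Morton and Wecker, 1977). We show that otherwise the optimal strategy can be chaotic.

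The mechanism is simple. Suppose that one coupon brings in similar recruits and another brings in diverse recruits. Diversity is worth most when the next coupon decision is close, because that decision can then be tailored. A high value of diversity makes the present decision one-sided, which lowers the value of diversity one epoch earlier. Branching amplifies this feedback at every epoch, and the Bellman recursion becomes a tent map.

To our knowledge, neither this behavior nor its statistical consequences have been described. Boldrin and Montrucchio (1986) obtain chaotic *states* under a stationary optimal rule, whereas here the *rule* is chaotic. Balaji et al. (2019) simulate finite computations by value iteration, and Varonka and Watanabe (2025) study Bellman operators as piecewise affine maps. Both work with nonexpansive operators. Du and Chen (2022) bound regret over repeated episodes of a branching process with at most one expected offspring. For a fixed irreducible decision process without branching, regret is logarithmic (Burnetas and Katehakis, 1997).

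We make four contributions: (1) we locate a sharp threshold for chaos, $m=2$, in two-community models; (2) we show that chaos occurs in the working model of Weltz et al. and survives perturbation; (3) we find the exact regret exponent, in terms of the entropy of the optimal strategy, for almost every model in an open set; and (4) we show that budgets and random arrival times do not restore a turnpike theorem.

Section 1 sets out the model. Section 2 establishes the threshold, Section 3 treats learning, and Section 4 treats budgets. Proofs are in the Supplemental Materials.

## 1 Setup and Notation

Participants form a forest with epochs $\mathcal E_0,\mathcal E_1,\ldots$ of sizes $\kappa_j\triangleq|\mathcal E_j|$. The number of seeds $\kappa_0\ge1$ and their covariates are fixed. Participant $i$ has a covariate $X_i\in\mathcal X$ and an outcome $Y_i\in[0,1]$, receives coupons of a type $A_i$ from a finite set $\mathcal A$, and has $M_i$ recruits. Our first two assumptions hold in the working model of Weltz et al. (2025, Section 2.2).

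**Assumption 1 (Exogenous recruitment).** The $M_i$ are i.i.d. on $\{0,\ldots,L\}$ with mean $m>1$. The forest is unaffected by covariates, outcomes and coupons, and is revealed as participants arrive.

**Assumption 2 (Markov referrals).** Given the forest and all earlier observations, new recruits have independent pairs $(X',Y')$. The law of each pair depends only on the recruiter's covariate $x$ and coupon type $a$. We write $P_a(x,\cdot)$ for the law of $X'$ and $r(x,a)$ for the mean of $Y'$.

Sections 2 and 3 also use the following regime.

**Assumption 3 (Complete epochs).** Coupons for epoch $j$ may depend on the data from epochs $0,\ldots,j$. The study ends with epoch $J$, and the objective is the expected total outcome in epochs $1,\ldots,J$.

The expected sample size is then of order $n\triangleq m^J$. A participant in epoch $J-h$ has *horizon* $h$. Define
$$
V_0\triangleq0,\qquad Q_h(x,a)\triangleq m\{r(x,a)+P_aV_{h-1}(x)\},\qquad V_h(x)\triangleq\max_aQ_h(x,a).\tag{1}
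$$
The expected sum of $Y_i+V_{J-j-1}(X_i)$ over epoch $j+1$ equals the expected sum of $Q_{J-j}(X_i,A_i)$ over epoch $j$. Summing over $j$ shows that any strategy falls short of $\sum_{i\in\mathcal E_0}V_J(X_i)$ by
$$
\mathrm{Reg}_J\triangleq\mathbb E\sum_{j<J}\sum_{i\in\mathcal E_j}\{V_{J-j}(X_i)-Q_{J-j}(X_i,A_i)\}.\tag{2}
$$
Thus the optimal coupons at horizon $h$ are the maximizers of $Q_h(x,\cdot)$, and (2) is the regret over the whole study.

**Assumption 4 (Two communities).** There are distributions $\nu_0,\nu_1$ and weights $p(x,a)\in[0,1]$ such that $P_a(x,\cdot)=\{1-p(x,a)\}\nu_0+p(x,a)\nu_1$.

Every model with a binary covariate satisfies Assumption 4. Under this assumption, put $d_h\triangleq(\nu_1-\nu_0)V_h$. By (1), the optimal coupons at horizon $h+1$ maximize $r(x,a)+p(x,a)d_h$, and
$$
d_0=0,\qquad d_{h+1}=f(d_h),\qquad f(d)\triangleq m\int\max_a\{r(x,a)+p(x,a)d\}\,(\nu_1-\nu_0)(dx).\tag{3}
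$$

## 2 Optimal Strategies for RDS

We first show that slow recruitment rules out complicated strategies.

**Theorem 2.1.** *Under Assumptions 1–4, if $m<2$, then $(d_{2h})$ and $(d_{2h+1})$ each converge in $[-\infty,\infty]$.*

Consequently, the optimal coupons for a covariate $x$ eventually depend only on the parity of the horizon, unless two coupons are tied for $x$ at a finite limit. The constant 2 cannot be increased, as we show next.

### 2.1 A Gaussian–Logistic Example

With two covariates and $\mathcal A=\{0,1\}$, the working model of Weltz et al. is
$$
X'\sim\mathrm{Normal}(\phi_a+G_ax,\Sigma_a),\qquad Y'\mid X'\sim\mathrm{Bernoulli}\{\mathrm{expit}(b+\gamma_a^\top X')\}.\tag{4}
$$
Let $\beta$ collect these parameters, with each $\Sigma_a$ positive definite.

**Theorem 2.2.** *Suppose that Assumptions 1–3 hold and $m>2$. There are an integer $k\ge1$, with $k=1$ if $m>4$, constants $c,\epsilon>0$, and a smooth path $\beta(t)$ of parameters of (4), indexed by a compact interval $K$, with the following property.*

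*Let $\widetilde\beta$ be any continuous path with $\sup_K\|\widetilde\beta-\beta\|\le\epsilon$, and let $a_1,a_2,\ldots$ be any binary sequence. Then there is $t\in K$ such that, under $\widetilde\beta(t)$,*
$$
Q_{(j+1)k+1}(x,a_j)\ \ge\ Q_{(j+1)k+1}(x,1-a_j)+c\qquad\text{for all }j\ge1\text{ and }\|x\|\le c.
$$
*Along $\beta(t)$, we have $\|G_a\|=1/(2m)$, and the model restricted to the first covariate satisfies Assumption 4.*

Three coupons per participant permit $m>2$. Five coupons, the number in the simulations of Weltz et al., permit $m>4$, and then the optimal coupons at horizons $3,4,5,\ldots$ can be prescribed freely. The margin $c$ does not shrink with the horizon, so this is not an effect of near ties. Nor are the covariates unstable, since the $G_a$ are contractions.

## 3 Learning a Chaotic Strategy

Theorem 2.2 does not say how many parameters are chaotic. In the smallest model, we can show that chaos is typical in an open set.

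Let $\mathcal X=\mathcal A=\{0,1\}$. Given $(x,a)$, let $X'$ and $Y'$ be independent Bernoulli variables with means $p_{xa}$ and $r_{xa}$. The parameter is $\theta\triangleq(p,r)\in(0,1)^8$, and (3) becomes
$$
f_\theta(d)=m\Big\{\max_a(r_{1a}+p_{1a}d)-\max_a(r_{0a}+p_{0a}d)\Big\}.
$$
Let $\Theta$ be the open set of parameters satisfying:

- **(C1)** $p_{x0}\ne p_{x1}$ for $x=0,1$;
- **(C2)** $m|p_{1a}-p_{0a'}|>1$ for all $a,a'$;
- **(C3)** some compact interval $I$ contains both $0$ and $f_\theta(I)$ in its interior.

For example, take $m=4$ and
$$
(p_{00},p_{10},p_{01},p_{11})=(.05,.35,.65,.95),\qquad (r_{00},r_{10},r_{01},r_{11})=(.5,.55,.5,.25).
$$
Recruitment is homophilous under both coupons. On $I=[-0.4,0.4]$ we have $f_\theta(d)=0.2-1.2|d|$, so $\theta\in\Theta$.

Write $\pi_h:\mathcal X\to\mathcal A$ for an optimal rule at horizon $h$, and define
$$
S_h\triangleq\prod_{l=1}^hm\,\big|p_{1,\pi_l(1)}-p_{0,\pi_l(0)}\big|.
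$$

**Theorem 3.1.** *Under Assumptions 1–3, the set $\Theta$ is nonempty if and only if $m>2$. In addition:*

*(a) For Lebesgue-almost every $\theta\in\Theta$, each $\pi_h$ is unique, and every finite block of rules has a limiting frequency in $\pi_1,\pi_2,\ldots$. These frequencies define a stationary ergodic process with entropy rate*
$$
\chi(\theta)=\lim_{h\to\infty}h^{-1}\log S_h>0.
$$

*(b) The limiting optimal value $\overline V(\theta)\triangleq\lim_hm^{-h}V_h(0)$ exists, and it is nondifferentiable on a dense subset of $\Theta$.*

By (a), the optimal strategy is almost never eventually periodic in $\Theta$. The points in (b) are parameters with a tied decision, the exceptional laws of Robins (2004). Such corners are a known obstacle to regular inference (Hirano and Porter, 2012). Here they cannot be avoided by restricting attention to a small neighborhood.

### 3.1 Asymptotic Regret Bounds

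Now suppose that $\theta$ is unknown. A *learning strategy* is any allocation strategy that does not depend on $\theta$. It may be randomized and may depend on $J$ and $m$.

One example is the following *certified pilot*. Begin by assigning coupon types with a fair coin. When epoch $j\ge1$ has arrived, let $N_{xa}$ count its members whose recruiter had covariate $x$ and coupon $a$. Form the box of parameters whose $p_{xa}$ and $r_{xa}$ are within $J/\sqrt{N_{xa}}$ of the corresponding frequencies in this epoch, with no constraint if $N_{xa}=0$. If one sequence of rules for horizons $1,\ldots,J-j$ is optimal throughout the box, follow it for the rest of the study. Otherwise continue the pilot.

**Theorem 3.2.** *Under Assumptions 1–3, define*
$$
\rho(\theta)\triangleq\frac{2\chi(\theta)}{\log m+2\chi(\theta)}.
$$

*(a) For every sequence of learning strategies, almost every $\theta\in\Theta$ satisfies*
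$$
\liminf_{J\to\infty}\frac{\log\mathrm{Reg}_J}{\log n}\ge\rho(\theta).
$$

*(b) For the certified pilot, almost every $\theta\in\Theta$ satisfies $\mathrm{Reg}_J=n^{\rho(\theta)+o(1)}$.*

Informally, the rule at horizon $h$ depends on $\theta$ at resolution $e^{-\chi h}$, so learning it takes $e^{2\chi h}$ observations. Only about $m^{J-h}$ are available when the rule is needed. The two quantities meet at $n^\rho$. Near the example above, $\rho\approx0.21$.

The lower bound holds at fixed, typical parameters. On this scale, no fully adaptive design improves on a pilot study of the right length. There is no conflict with the regret theorem of Weltz et al., which concerns a bounded remaining budget (their Assumption 6).

## 4 Budgets and Random Arrival Times

One might expect overlapping epochs and a random end time to average the chaos away. We therefore replace Assumption 3 by the budget formulation of Weltz et al.

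**Assumption 5 (Fixed budget).** Seeds arrive at time zero. The delays between recruiters and recruits are part of the exogenous forest and are i.i.d., independent of the $M_i$. Their law $F$ is supported on $[t_{\min},t_{\max}]$, where $0<t_{\min}<t_{\max}$, and has a positive continuous density there. Coupons are assigned on arrival, and the objective is the expected total outcome of the first $D$ participants.

This includes truncated exponential delays. We index participants by arrival order $v$. Let $Q_D^v(x,a)$ be the optimal expected total outcome of the enrolled descendants of $v$, given the history, if $v$ has covariate $x$ and receives coupon $a$. The optimal coupons are its maximizers (Section 11.3).

**Theorem 4.1.** *Fix any recruitment law satisfying Assumptions 1 and 5. There is a model satisfying Assumption 2, with finite $\mathcal X$, two coupon types and strictly positive transition probabilities, together with $x_*\in\mathcal X$, $c>0$ and $B>1$, for which the following holds.*

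*For every binary sequence $a_1,a_2,\ldots$, the outcome mean at one covariate value can be set so that, for each $j\ge1$ and $v=\lfloor B^{-j}D\rfloor$,*
$$
\lim_{D\to\infty}\mathbb P\big\{Q_D^v(x_*,a_j)\ge Q_D^v(x_*,1-a_j)+c\ \big|\ v\text{ enrolls}\big\}=1.
$$

Thus $a_j$ is the optimal coupon when a fraction $B^{-j}$ of the budget has been spent.

## 5 Discussion

We showed that the optimal coupon rule in a time-homogeneous RDS model can have positive entropy, and that this entropy fixes the regret exponent. When $(d_h)$ is bounded, errors at horizon $h$ cost only a fraction $O(m^{-h})$ of the total outcome. Chaos therefore limits estimation of the optimal rule and the rate of learning, but it does not prevent a yield that is optimal to first order.

The threshold $m=2$ concerns two communities and complete epochs. Theorem 4.1 covers every $m>1$, but it uses a purpose-built model, and we do not claim that this model is typical. We do not know whether chaos has positive Lebesgue measure in the full model (4), or whether Theorem 3.2 has an analogue under random delays.

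---

# Supplemental Materials

## 6 Glossary

| Symbol | Meaning |
|---|---|
| $m$, $J$, $n$ | mean number of recruits, last epoch, and $m^J$ |
| $Q_h$, $V_h$, $\pi_h$ | action value, value, and optimal rule at horizon $h$ |
| $d_h$, $f$ | difference in value between communities, and its update map |
| $S_h$, $\chi$ | product of absolute slopes of $f$, and its growth rate |
| $D$, $T^v$ | budget, and arrival time of participant $v$ |
| $y_+$ | $\max(y,0)$ |

Constants $c,C>0$ may change between lines. Other auxiliary symbols are local to their section, except that Section 10 keeps the notation of Section 9.

## 7 Proof of Theorem 2.1

Write $f=m(g_1-g_0)$, where $g_i(d)\triangleq\int\max_a\{r(x,a)+p(x,a)d\}\,\nu_i(dx)$. Each $g_i$ is convex with right derivative in $[0,1]$. For $d<e$, both increments $g_i'(e)-g_i'(d)$ lie in $[0,1]$, so $|f'(e)-f'(d)|\le m$. All difference quotients of $f$ therefore lie in one interval of length $m$.

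Two numbers in such an interval have product at least $-m^2/4$. Hence all difference quotients of $g\triangleq f\circ f$ are at least $-q$, where $q\triangleq m^2/4<1$.

Both sequences in the theorem are orbits of $g$. An eventually monotone orbit converges in $[-\infty,\infty]$. Any other orbit splits into finite, strictly monotone runs of alternating direction.

Suppose that a decreasing run ends with a step from $u$ to $l=g(u)<u$. For $y\in[l,u]$,
$$
g(y)\le g(u)+q(u-y)\le l+q(u-l).
$$
By induction, the next increasing run stays in $[l,l+q(u-l)]$. The same argument applies with the directions reversed. Each run thus covers at most $q$ times the distance of its predecessor, so the orbit has finite total variation and converges. ∎

## 8 Proof of Theorem 2.2

### 8.1 Supporting Lemmas

Put $s\triangleq m/2>1$, $\Lambda(z)\triangleq1-s|z|$ and $\Omega\triangleq(-1/(s-1),\,1/(s+1))$. We use one standard fact about tent maps (see Brucks and Bruin, 2004). If $\sqrt2<s\le2$, then $\Lambda$ is *exact* on the invariant interval $[1-s,1]$: every nondegenerate subinterval is mapped onto the whole interval by some iterate.

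**Lemma 8.1.** *There are $k\ge1$, numbers $0<u<v<w$, and a compact interval $K\subset\Omega$ such that $\Lambda^k([u,v])$ and $\Lambda^{2k}(K)$ both contain $[-w,w]$. If $s>2$, we can take $k=1$.*

*Proof.* For $s>2$, choose $1/(s-1)<v<w<\min(1,sv-1)$ and $u=(1-w)/s$. Then $\Lambda([u,v])=[1-sv,w]\supseteq[-w,w]$. The interval $K=[(u-1)/s,(v-1)/s]$ lies in $\Omega$ and maps onto $[u,v]$.

For $s\le\sqrt2$, the substitution $z=-(s-1)y$ turns $\Lambda^2$ into $y\mapsto1-s^2|y|$ on $[1-s^2,1]$. Repeating this step if necessary, we find that for every $s\in(1,2]$ some iterate of $\Lambda$ is exact on an interval with $0$ in its interior. Choose $[-w,w]$ inside both this interval and $\Omega$, and take $K=[u,v]=[w/3,2w/3]$. Exactness supplies $k$, and $\Lambda^{2k}(K)\supseteq\Lambda^k([u,v])$. ∎

Let $R\triangleq1+\max\{|\Lambda^i(z)|:0\le i\le2k,\ z\in K\cup[-w,w]\}$. Fix $\delta>0$ with $\delta\sum_{i=0}^{2k-1}s^i<\min(1,w-v)$.

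**Lemma 8.2.** *Let $z_h:K\to\mathbb R$ be continuous, with $z_0(t)=t$, and suppose that $|z_{h+1}-\Lambda(z_h)|\le\delta$ whenever $|z_h|\le R$. For every binary sequence $(a_j)$, there is $t\in K$ such that $(2a_j-1)z_{(j+1)k}(t)\ge u$ for all $j\ge1$.*

*Proof.* If $z_h\in K\cup[-w,w]$, induction on $i$ gives $|z_{h+i}-\Lambda^i(z_h)|<\min(1,w-v)$ for $i\le2k$. By Lemma 8.1 and the intermediate value theorem, $z_{2k}(K)\supseteq[-v,v]$.

Suppose that $z_h(K')\supseteq[-v,v]$ for a compact interval $K'$. Then $K'$ contains compact intervals that $z_h$ maps exactly onto $[u,v]$ and onto $[-v,-u]$. Because $\Lambda$ is even, the image of each under $z_{h+k}$ contains $[-v,v]$. Choose between them according to $a_1,a_2,\ldots$, and take $t$ in the intersection of the resulting nested intervals. ∎

### 8.2 The Path

Consider the following instance of (4), with $\xi_1,\xi_2$ independent standard normal variables:
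$$
X_1'=\tau^{2a-1}\xi_1,\qquad X_2'=\psi_a+\frac{(2a-1)x_1}{2m}+\xi_2,\qquad\mathbb E(Y'\mid X')=\mathrm{expit}(X_2').
$$
Its outcome mean is $r^0(x_1,a)=H\{\psi_a+(2a-1)x_1/(2m)\}$, where $H(y)\triangleq\mathbb E\,\mathrm{expit}(y+\xi_2)$ is an increasing diffeomorphism from $\mathbb R$ onto $(0,1)$. Only the first covariate of a recruiter matters. Assumption 4 holds for that covariate, with $p(x,a)=a$ and with $\nu_a$ the law of $\tau^{2a-1}\xi_1$.

For $t\in K$ and a small $\lambda\le1/(2R)$, define $\psi_a$ by $H(\psi_a)=1-\eta_a$, where
$$
\eta_0\triangleq\frac{\lambda}{2s}\{1+(s-1)t\},\qquad\eta_1\triangleq\frac{\lambda}{2s}\{1-(s+1)t\}.
$$
Both lie in $(0,1)$, because $K\subset\Omega$ and $\lambda$ is small. This defines $\beta(t)$ once $\tau$ is chosen.

As $\tau\to\infty$, the law $\nu_0$ concentrates at zero, while $\nu_1$ sends half its mass to each of $\pm\infty$. By bounded convergence, uniformly in $t\in K$ and $|d|\le1$,
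$$
\begin{aligned}
f(d)&\to m\left\{\tfrac12\max(0,1+d)+\tfrac12\max(1,d)-\max(1-\eta_0,1-\eta_1+d)\right\}\\
&=s\{\eta_0+\eta_1-|d+\eta_0-\eta_1|\}\\
&=\lambda\{\Lambda(t+d/\lambda)-t\}.
\end{aligned}\tag{5}
$$
Fix $\tau$ so large that the error in (5) is at most $\lambda\delta/2$.

### 8.3 Perturbation

From now on, $Q_h$ and $V_h$ refer to $\widetilde\beta(t)$, and constants do not depend on $h$, $t$ or $\epsilon$. For small $\epsilon$, we have $m\|G_a\|\le3/4$, and the logistic mean in (4) is 1-Lipschitz in $X'$. Hence
$$
\mathrm{Lip}\,Q_{h+1}(\cdot,a)\le\tfrac34(1+\mathrm{Lip}\,V_h),
$$
so every $Q_h(\cdot,a)$ and $V_h$ is 3-Lipschitz. The second column of $G_a$ has norm at most $\epsilon$. Writing $U_h(x_1)\triangleq V_h(x_1,0)$, we obtain $|V_h(x)-U_h(x_1)|\le4m\epsilon|x_2|$.

Generate $X'$ under $\widetilde\beta(t)$ and $\beta(t)$ from the same normal vector. For a recruiter at $(x_1,0)$, the expected distance between the two versions is at most $C\epsilon(1+|x_1|)$. In (1), first replace $X'$ by its unperturbed version, then replace the logistic coefficients by their unperturbed values, and finally replace $V_h$ by $U_h$. This gives
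$$
\big|Q_{h+1}\{(x_1,0),a\}-m\{r^0(x_1,a)+\nu_aU_h\}\big|\le C\epsilon(1+|x_1|).\tag{6}
$$

Put $\widetilde d_h\triangleq(\nu_1-\nu_0)U_h$ and $z_h\triangleq t+\widetilde d_h/\lambda$. These are continuous in $t$, by induction and bounded convergence. Maximizing over $a$ in (6) and integrating yields $|\widetilde d_{h+1}-f(\widetilde d_h)|\le C\epsilon$. Also, $|z_h|\le R$ implies $|\widetilde d_h|\le2\lambda R\le1$. By (5), Lemma 8.2 therefore applies for small $\epsilon$.

At $x_1=0$, (6) gives
$$
|Q_{h+1}(0,1)-Q_{h+1}(0,0)-m\lambda z_h|\le C\epsilon.
$$
For small $\epsilon$, the prescribed coupons thus win at the origin by at least $m\lambda u/2$. The Lipschitz bound gives the theorem with $c=m\lambda u/14$. ∎

## 9 Proof of Theorem 3.1

### 9.1 Supporting Ergodic Theory

We use the following classical results (Lasota and Yorke, 1973; Li and Yorke, 1978; Ledrappier, 1981; see also Boyarsky and Góra, 1997).

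**Theorem 9.1.** *Let $f$ map a compact interval into itself and be affine on each of finitely many subintervals, with all slopes exceeding one in absolute value. Then:*

1. *The images of Lebesgue measure under the iterates $f^h$ have uniformly bounded densities.*
2. *There are finitely many ergodic, absolutely continuous invariant probability measures. For almost every starting point, the empirical distribution of the orbit converges weakly to one of them.*
3. *Under each such measure $\mu$, the sequence of subintervals visited has entropy rate $\int\log|f'|\,d\mu$ (Rokhlin's formula).*

Theorem 9.1 concerns typical starting points, whereas (3) always starts at zero. We connect the two by reward shaping (Ng et al., 1999). Let $\theta^t$ have the same $p$ as $\theta$ and outcome means
$$
r^t_{xa}\triangleq r_{xa}+t(p_{xa}-x/m).
$$
Substitution gives $f_{\theta^t}(d)=f_\theta(d+t)-t$. Write $f\triangleq f_\theta$ and $\Delta_x(d)\triangleq r_{x1}-r_{x0}+(p_{x1}-p_{x0})d$. Under $\theta^t$, it follows that
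$$
d_h=f^h(t)-t,\qquad Q_{h+1}(x,1)-Q_{h+1}(x,0)=m\,\Delta_x\{f^h(t)\}.\tag{7}
$$

For fixed $p$, the lines $\{\theta^t\}$ are parallel and cover the space of outcome means. By Fubini's theorem, a measurable property holds almost everywhere in $\Theta$ if, for each $\theta\in\Theta$, it holds at $\theta^t$ for almost every $t$ near zero. We therefore fix $\theta$ and a compact interval $K\subset I$, with zero in its interior, such that $\theta^t\in\Theta$ for $t\in K$.

### 9.2 Proof of the Theorem

**Nonemptiness.** Under (C2) and (C3), $f$ must have slopes of both signs, since otherwise $f(I)$ would be longer than $I$. By Section 7 these slopes differ by at most $m$, so $m>2$.

Conversely, let $1<s<\min(2,m/2)$. Take $p_{1a}=r_{0a}=1/2$, $p_{0a}=1/2+(2a-1)s/m$ and $r_{1a}=1/2+1/m$. Then $f(d)=1-s|d|$. Conditions (C2) and (C3) hold with $I=[-v,v]$ for any $1<v<1/(s-1)$. A small change in $p_{11}$ gives (C1).

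**Part (a).** By (C1), each $\Delta_x$ has exactly one zero. These zeros cut $I$ into at most three intervals. The map $f$ is affine on each, and different intervals carry different optimal rules. By (7), the sequence $\pi_1,\pi_2,\ldots$ under $\theta^t$ records the intervals visited by the orbit of $t$. In the absence of ties, $S_h=|(f^h)'(t)|$.

By Theorem 9.1(1), the set of $t$ with $|\Delta_x\{f^h(t)\}|\le\delta$ has measure at most $C\delta$, uniformly in $h$. Hence almost every $t$ has no ties. By the Borel–Cantelli lemma, almost every $t$ also has $|\Delta_x\{f^h(t)\}|\ge h^{-2}$ for all large $h$. In particular, for almost every $t$,
$$
\min_{x}\ \min_{0\le h\le J}|\Delta_x\{f^h(t)\}|\ge J^{-2}\qquad\text{for all large }J.\tag{8}
$$

The points that generate a given finite block of rules form an interval, and the limit measure $\mu$ in Theorem 9.1(2) has no atoms. Block frequencies therefore converge to their probabilities under $\mu$, and $h^{-1}\log S_h\to\int\log|f'|\,d\mu>0$. Theorem 9.1(3) identifies this limit as the entropy rate. Note that $\chi(\theta^t)$ takes only finitely many values outside a null set of $t$.

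**Part (b).** For any sequence of rules $\sigma=(\sigma_h)$, write $P_{\sigma_h}$ and $r_{\sigma_h}$ for the induced transition matrix and vector of outcome means. The row vectors
$$
\mu_l^\sigma\triangleq\lim_{h\to\infty}(1,0)P_{\sigma_h}\cdots P_{\sigma_{l+1}},\qquad l\ge0,
$$
exist and are positive, because the entries of these matrices are bounded away from zero.

By dominated convergence, the value of $\sigma$ at horizon $h$, divided by $m^h$, tends to
$$
\overline V^\sigma\triangleq\sum_{l\ge1}m^{1-l}\mu^\sigma_lr_{\sigma_l}.
$$
Hence $\overline V=\max_\sigma\overline V^\sigma$, and every sequence of optimal rules attains the maximum. Shaping adds $t\{\mu_{l-1}^\sigma(1)-\mu_l^\sigma(1)/m\}$ to $\mu_l^\sigma r_{\sigma_l}$. The sum telescopes, giving
$$
\overline V^\sigma(\theta^t)=\overline V^\sigma(\theta)+t\,\mu_0^\sigma(1).
$$

Suppose that $\theta^t$ has a tie at horizon $h$ and covariate $x$. Take two optimal sequences that differ only there. Their slopes $\mu_0^\sigma(1)$ differ in absolute value by
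$$
\mu_h^\sigma(x)\,|p_{x1}-p_{x0}|\prod_{l<h}|p_{1,\sigma_l(1)}-p_{0,\sigma_l(0)}|>0.
$$
So the convex function $t\mapsto\overline V(\theta^t)$ has a corner at $t$. Such $t$ are dense in $K$. Indeed, on an interval without ties, each $f^h$ would be affine with absolute slope tending to infinity, contradicting $f^h(K)\subset I$. ∎

## 10 Proof of Theorem 3.2

For a given value of $\chi$, set $h_0\triangleq\lceil(1-\rho)J\rceil$. Then
$$
n^\rho/m\le m^{J-h_0}\le n^\rho\le e^{2\chi h_0}\le e^{2\chi}n^\rho.\tag{9}
$$

### 10.1 Lower Bound

We use a counting argument in the manner of Rissanen (1986). Work on the segment $\{\theta^t:t\in K\}$, and fix one of the finitely many values $\chi$ that occur on it. Fix $\epsilon\in(0,\rho/2)$, and put $h_1\triangleq h_0+\lceil\epsilon J\rceil$ and $\eta\triangleq\chi\epsilon/4$.

Let $\mathcal T_J$ be the set of $t\in K$ that satisfy the inequality in (8) and
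$$
S_{h_0}\le e^{\chi h_0+\eta J},\qquad S_{h_1}\ge e^{\chi h_1-\eta J}.
$$
Almost every $t$ with $\chi(\theta^t)=\chi$ lies in $\mathcal T_J$ for all large $J$. Write $w(t)\triangleq(\pi_h)_{h_0<h\le h_1}$ for the word of optimal rules. Cut $K$ into at most $Ce^{\chi h_0}$ intervals $U$ of length at most $e^{-\chi h_0}$.

**Each word is optimal on a small set.** Define an *$h$-cell* to be the set of all points of $I$ that share given unique rules $\pi_1,\ldots,\pi_h$. It is an interval on which $f^h$ is affine, so its length is at most $|I|/S_h$.

Each $\Delta_x$ is 1-Lipschitz, and $S_h$ increases with $h$. The $h_0$-cell of a point $t\in\mathcal T_J$ therefore contains all points of $I$ at distance less than $J^{-2}/S_{h_0}$ from $t$. It follows that $U\cap\mathcal T_J$ meets at most $2J^2e^{\eta J}$ of the $h_0$-cells. An $h_0$-cell and a word together determine an $h_1$-cell. Thus, for every word $w$,
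$$
\mathrm{Leb}\{t\in U\cap\mathcal T_J:w(t)=w\}\le CJ^2e^{-\chi h_1+2\eta J}.\tag{10}
$$

**A strategy can favor only a few words.** For $h_0<h\le h_1$ and each $x$, record the majority coupon among members of epoch $J-h$ with covariate $x$, breaking ties arbitrarily. Call the resulting word $\widehat w$.

Since offspring are bounded, $\kappa_j/m^j$ has a finite limit that is positive with positive probability (Athreya and Ney, 1972). So, for some $C_0$, the event
$$
E\triangleq\{C_0^{-1}m^j\le\kappa_j\le C_0m^j\text{ for all }j\}
$$
has positive probability. This probability depends on neither $t$ nor the strategy.

Condition on a forest in $E$. The word $\widehat w$ is determined by the data through epoch $J-h_0$, which contain at most $Ce^{2\chi h_0}$ outcomes by (9). For $t,t'\in U$, only the outcomes contribute to the likelihood ratio of $\theta^t$ against $\theta^{t'}$. Each contributes a factor whose conditional second moment under $\theta^{t'}$ is at most $1+C(t-t')^2\le1+Ce^{-2\chi h_0}$. The likelihood ratio thus has second moment at most a constant $C_1$. By the Cauchy–Schwarz inequality,
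$$
\mathbb P_t(\widehat w=w\mid E)^2\le C_1\,\mathbb P_{t'}(\widehat w=w\mid E).
$$
Fix $t'$ and sum over $w$. We find that at most $4C_1$ words satisfy $\mathbb P_t(\widehat w=w\mid E)\ge1/2$ for some $t\in U$.

**Conclusion.** Apply (10) to these words and sum over $U$:
$$
\mathrm{Leb}\big\{t\in\mathcal T_J:\mathbb P_t\{\widehat w=w(t)\mid E\}\ge1/2\big\}\le CJ^2e^{-\chi\epsilon J/2}.
$$
This is summable in $J$. Hence almost every $t$ with exponent $\chi$ has $\mathbb P_t\{\widehat w\ne w(t)\mid E\}>1/2$ for all large $J$.

The $p_{xa}$ lie strictly between zero and one. By Hoeffding's inequality, with conditional probability tending to one given $E$, every epoch $j\in[J-h_1,J]$ contains at least $cm^j$ participants with each covariate. If also $\widehat w\neq w(t)$, then at least $cm^{J-h_1}/2$ participants receive a wrong coupon. By (7) and (8), each contributes at least $mJ^{-2}$ to (2). Therefore $\mathrm{Reg}_J\ge cJ^{-2}n^{\rho-\epsilon}$ for all large $J$. Letting $\epsilon\downarrow0$ along a sequence and applying Fubini's theorem proves (a).

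### 10.2 Upper Bound

**Lemma 10.1.** *For $\theta\in\Theta$, there is $c>0$ with the following property. Suppose that $|\Delta_x(d_l)|\ge g$ for all $x$ and $l<h$, where $0<g\le1$. Then every $\theta'$ with $\|\theta'-\theta\|_\infty\le cg/S_h$ has the same optimal rules as $\theta$ at horizons $1,\ldots,h$.*

*Proof.* Let primes refer to $\theta'$, and put $\delta\triangleq\|\theta'-\theta\|_\infty$ and $e_l\triangleq|d_l'-d_l|$. Within distance one of $I$, both $|f_{\theta'}-f_\theta|$ and $|\Delta_x'-\Delta_x|$ are at most $C\delta$.

If $l<h$ and $e_l\le g/2$, then $d_l$ and $d_l'$ lie in the same affine piece of $f_\theta$. Hence $e_{l+1}\le(S_{l+1}/S_l)e_l+C\delta$. By (C2), $\sum_iS_i^{-1}<\infty$. For small $c$, induction therefore gives
$$
e_l\le C\delta S_l\sum_{i=1}^lS_i^{-1}\le g/2\qquad\text{for all }l\le h.
$$
It follows that $|\Delta_x'(d_l')-\Delta_x(d_l)|\le g/2+C\delta<g$ for $l<h$, so the signs agree. ∎

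Fix $\theta$ for which Theorem 3.1(a) holds and (8) holds at $t=0$. Almost every $\theta$ qualifies. Fix $\epsilon>0$. By Lemma 10.1, for large $J$ the rules at horizons $1,\ldots,h_0$ are constant within distance
$$
cJ^{-2}e^{-\chi h_0-\epsilon J}\tag{11}
$$
of $\theta$. Put $N\triangleq e^{2\chi h_0+4\epsilon J}$.

Couple the strategy with a pilot that never stops, and condition on the forest. We apply Hoeffding's inequality twice.

- All the boxes contain $\theta$, except with probability at most $16Je^{-2J^2}$.
- For $j\ge2$, we have $N_{xa}=\sum_{i\in\mathcal E_{j-1}}M_i\,\mathbb I(X_i=x,A_i=a)$. Given epoch $j-2$ and its coupons, these indicators are independent with means bounded below. Also $\sum_iM_i^2\le L\kappa_j$. So all four counts are at least $c\kappa_j$, except with probability at most $4e^{-c\kappa_j}$.

For large $J$, the following therefore holds outside an event of conditional probability at most $e^{-J^2}$. Every box contains $\theta$, and for each $j\geq2$ with $\kappa_j\ge N$, the box has diameter at most $CJ/\sqrt N$, which is smaller than (11).

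In that case, the pilot stops no later than the first $j\ge J-h_0$ with $\kappa_j\ge N$, and it commits to optimal rules. At most $\sum_{j<J-h_0}\kappa_j+JN$ participants receive pilot coupons. Since $d_h\in I$, every term of (2) is bounded by a constant. Using (9),
$$
\mathrm{Reg}_J\le C\big(m^{J-h_0}+JN+m^Je^{-J^2}\big)\le CJ\,n^\rho e^{4\epsilon J}.
$$
As $\epsilon$ is arbitrary, this bound and part (a) prove (b). ∎

## 11 Proof of Theorem 4.1

We first solve the problem with a deadline, and then pass to a budget. Functions of time vanish on $(-\infty,0)$ unless stated otherwise. Write $\mathbf 1$ for the indicator of $[0,\infty)$, and let $\mathcal Kg(t)\triangleq\int g(t-u)F(du)$. With time $t$ remaining, the analogue of (1) is
$$
Q(t,x,a)=m\,\mathcal K\Big[r(x,a)\mathbf 1+\sum_{x'}P_a(x,x')V(\cdot,x')\Big](t),\qquad V=\max_aQ.\tag{12}
$$
Because $t_{\min}>0$, this equation and the systems below have unique solutions, obtained by stepping forward in $t$.

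### 11.1 Supporting Lemmas

The first lemma builds circuits from the Bellman equation, in the spirit of Balaji et al. (2019). Here $m>1$ supplies amplification. For a given $\ell$, write $\bar g\triangleq\mathcal K^\ell g$.

**Lemma 11.1.** *For every $C_0$, there is $\ell\ge2$ with the following property. Consider any finite system*
$$
g_i=\Big(\sum_jc_{ij}\bar g_j+b_i\bar{\mathbf 1}\Big)_+,\qquad\sum_j|c_{ij}|\le C_0,\quad|b_i|\le C_0.
$$
*There is a finite model with two coupon types, positive transition probabilities, and covariates $x_i$ such that*
$$
Q(\cdot,x_i,1)-Q(\cdot,x_i,0)=\frac14\Big(\sum_jc_{ij}\bar g_j+b_i\bar{\mathbf 1}\Big).
$$
*Each $b_i$ affects only the outcome mean at one covariate value.*

*Proof.* Covariates come in pairs $(x^+,x^-)$. The *signal* of a pair is $V(\cdot,x^+)-V(\cdot,x^-)$.

Take pairs with signals $z_j$, coefficients with $\sum_j|c_j|<1$, and an offset $|b|\le1/4$. Let $\mu^+$ put mass $|c_j|$ on $x_j^+$ if $c_j>0$, and on $x_j^-$ otherwise. Define $\mu^-$ with the roles reversed. Both measures spread their remaining mass uniformly over $\mathcal X$. Then $(\mu^+-\mu^-)V=\sum_jc_jz_j$.

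Let option $O^+$ have recruit law $\mu^+$ and outcome mean $1/2+b$. Let $O^-$ have recruit law $\mu^-$ and outcome mean $1/2$. In a new pair, give $x^-$ the option $O^-$ under both coupons. There are two choices for $x^+$.

- If $x^+$ has $O^+$ under both coupons, then by (12) the new signal is $m\mathcal K(\sum_jc_jz_j+b\mathbf 1)$.
- If $x^+$ has $O^+$ under coupon 1 and $O^-$ under coupon 0, then this expression is the advantage of coupon 1, and the new signal is its positive part.

Fix $\gamma\in(1/m,1)$ and $\ell\ge2$ with $(m\gamma)^\ell\ge C_0$. For each $i$, form a chain of $\ell$ pairs, using the second choice only for the last pair. The first pair has coefficient $\gamma c_{ij}/(m\gamma)^\ell$ on the last pair of chain $j$, and offset $\gamma b_i/\{4(m\gamma)^\ell\}$. Each later pair has coefficient $\gamma$ on its predecessor and no offset.

The last signals solve the same system as the functions $g_i/4$, so they equal them. Take $x_i$ to be the last $x^+$ of chain $i$. ∎

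Since $y=y_+-(-y)_+$, the lemma covers any system whose variables are linear combinations of positive parts of linear forms in the barred variables and $\bar{\mathbf 1}$. The system below has coefficients bounded by absolute constants, so we can fix $\ell$ in advance. Let $\bar F\triangleq F^{*\ell}$, which has support $[\underline\tau,\tau]\triangleq[\ell t_{\min},\ell t_{\max}]$.

The second lemma supplies a clock. For small $\omega>0$, put $\zeta\triangleq\{\int e^{-i\omega u}\bar F(du)\}^{-1}$, so that $|\zeta|\le2$. Define a complex function $\psi$, regarded as two real variables, by
$$
\psi=\zeta\bar\psi+(\zeta-1)\bar{\mathbf 1}.\tag{13}
$$
Bars continue to denote $\mathcal K^\ell$, not conjugation.

**Lemma 11.2.** *As $\omega\to0$, we have $\sup_{t\ge0}|1+\psi(t)-e^{i\omega t}|=O(\omega)$.*

*Proof.* For $t\ge0$, put $y(t)\triangleq\{1+\psi(t)\}e^{-i\omega t}$. Since $\zeta=1+O(\omega)$, finitely many steps of (13) give $y=1+O(\omega)$ on $[0,\tau]$. For $t\ge\tau$,
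$$
y(t)=\int y(t-u)F_\omega(du),\qquad F_\omega(du)\triangleq\zeta e^{-i\omega u}\bar F(du).
$$
The complex measure $F_\omega$ has total mass one and tends to $\bar F$ in total variation.

Let $\mathcal S_\omega$ be the linear operator that takes a segment of a solution on $[0,\tau)$ to its segment on $[N,N+\tau)$. It preserves constants. For fixed $N$, it tends to $\mathcal S_0$ in the operator norm on bounded functions.

The operator $\mathcal S_0$ is a Markov kernel: subtract independent $\bar F$-delays until the position falls below $\tau$. The sum of $k$ such delays has a continuous density that is positive on $(k\underline\tau,k\tau)$. Choose $k$ and $N$ so that this interval contains $[N-\tau,N+\tau]$. A path that is in $(\tau-\underline\tau,\tau)$ after $k$ steps has not stopped earlier. So, for every starting point, the final position has density bounded below on that interval. Hence $\mathcal S_0$ shrinks the diameter of the range of a function by a factor less than one.

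The difference $\mathcal S_\omega-\mathcal S_0$ annihilates constants. So $\mathcal S_\omega$ also shrinks diameters, by a factor $q<1$ that is uniform for small $\omega$. The range of $y$ on $[jN,jN+\tau)$ thus has diameter $O(\omega q^j)$. The same holds on $[jN,(j+1)N+\tau)$, because only boundedly many steps are involved and each preserves constants. Summing over $j$ gives $\sup|y-1|=O(\omega)$. ∎

### 11.2 Iterating a Map under Random Delays

Averaging over delays leaves a constant function unchanged, so a number can be stored exactly. We use two registers that update in turn, as in Branicky (1995). For $z\in[1/4,1]$, define $\Psi:[0,1]\to[0,1]$ by
$$
\Psi(y)\triangleq\tfrac14+3(y-\tfrac14)_+-3(y-\tfrac12)_+-3(y-\tfrac34)_++(z-\tfrac14-4y)_+.
$$
Then $\Psi(0)=z$. On $I_0\triangleq[1/4,1/2]$ and $I_1\triangleq[3/4,1]$, the map $\Psi$ does not depend on $z$, and it sends each of these intervals onto $[1/4,1]$. By nested intervals, we can choose $z$ so that $y_j\triangleq\Psi^j(0)\in I_{a_j}$ for all $j\ge1$.

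For $e\ge0$, let
$$
\mathcal M(y,y',e)\triangleq y+(y'-y-e)_+-(y-y'-e)_+.
$$
This lies between $y$ and $y'$. It equals $y'$ if $e=0$, and it equals $y$ if $e\ge|y-y'|$. With $\varphi\triangleq\bar{\mathbf 1}+\mathrm{Re}\,\bar\psi$, add to (13) the equations
$$
\begin{gathered}
e_1=(2\cdot\bar{\mathbf 1}-4\varphi)_+,\qquad e_2=(2\cdot\bar{\mathbf 1}+4\varphi)_+,\qquad g=\bar{\mathbf 1}\,\Psi(\bar u/\bar{\mathbf 1}),\\
u=\mathcal M(\bar u,\bar w,\bar e_1),\qquad w=\mathcal M(\bar w,\bar g,\bar e_2),\qquad g_*=(\bar u-\tfrac58\bar{\mathbf 1})_+.
\end{gathered}
$$
The expression for $g$ means that each constant term in $\Psi$ is multiplied by $\bar{\mathbf 1}$. Lemma 11.1 applies to this system, and $z$ enters a single offset. Induction in time gives $0\le u,w\le\mathbf 1$ and $0\le g\le\bar{\mathbf 1}$.

Let $\Pi\triangleq2\pi/\omega$. By Lemma 11.2, $\varphi(t)=\cos\omega t+O(\omega)$ uniformly for $t\ge\tau$. Take $\omega$ so small that $\Pi>16\tau$, that $|\psi|\le1$ on $[0,\tau]$, and that the following hold for $t\ge2\tau$.

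| Condition | Control | Consequence |
|---|---|---|
| $\cos\omega t\le0$ | $\bar e_1\ge1$ | $u=\bar u$ |
| $\cos\omega t\le-2/3$ | $\bar e_2=0$ | $w=\bar g$ |
| $\cos\omega t\ge0$ | $\bar e_2\ge1$ | $w=\bar w$ |
| $\cos\omega t\ge2/3$ | $\bar e_1=0$ | $u=\bar w$ |

We claim that $u=w=y_j$ on $[(j-\frac18)\Pi,(j+\frac14)\Pi]$ for every $j\ge0$.

Consider $j=0$. On $[0,\tau]$ we have $|\bar\psi|\le\bar{\mathbf 1}$, and hence $\varphi\ge0$. On $[\tau,\Pi/4]$ we have $\varphi\ge-1/4$ for small $\omega$. Thus $e_2\ge\bar{\mathbf 1}\ge g$ up to time $\Pi/4$. This keeps $w$, and therefore $u$, equal to $y_0=0$.

Assume the claim for $j$. On $[(j+\frac14)\Pi,(j+\frac34)\Pi]$, the first row gives $u=y_j$ and $g=y_{j+1}$. The second row gives $w=y_{j+1}$ on $[(j+\frac38)\Pi,(j+\frac58)\Pi]$. From then until $(j+\frac34)\Pi$, we have $\bar w=\bar g$, so $w$ keeps this value whatever $\bar e_2$ is.

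On $[(j+\frac34)\Pi,(j+\frac54)\Pi]$, the third row preserves $w$. The fourth row gives $u=y_{j+1}$ on $[(j+\frac78)\Pi,(j+\frac98)\Pi]$. From then until $(j+\frac54)\Pi$, we have $\bar u=\bar w$, so $u$ keeps this value. This proves the claim.

Let $x_*$ be the covariate that Lemma 11.1 associates with $g_*$. For $j\ge1$, the claim gives
$$
Q(j\Pi,x_*,1)-Q(j\Pi,x_*,0)=\tfrac14\big(y_j-\tfrac58\big).\tag{14}
$$
So coupon $a_j$ wins by at least $1/32$ when the time remaining is $j\Pi$.

### 11.3 From a Deadline to a Budget

Let $R^w$ denote the recruiter of participant $w$. Let $\mathcal G^v$ be generated by the arrival times and recruiters of the first $v$ participants. Backward induction gives
$$
Q^v_D(x,a)=\mathbb E\Big[\sum_{w\le D:\,R^w=v}\{r(x,a)+P_aV_D^w(x)\}\ \Big|\ \mathcal G^v\Big],\qquad V_D^v\triangleq\max_aQ_D^v.
$$
Given $\mathcal G^v$, the rest of the forest is independent of the other observations and of $A^v$. The telescoping argument behind (2) therefore applies. It shows that a strategy is optimal exactly when it maximizes $Q_D^v(X^v,\cdot)$ for each $v$, almost surely.

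Fix $t=j\Pi$. Replace the restriction $w\le D$ by $T^w\le T^v+t$ throughout the subtree of $v$. By the branching property, the recursion then has solution $Q(t,x,a)$ at $v$. The two quantities are suprema over the same strategies, and outcomes lie in $[0,1]$. Hence
$$
|Q_D^v(x,a)-Q(t,x,a)|\le\mathbb E(N_v\mid\mathcal G^v),\tag{15}
$$
where $N_v$ counts the descendants of $v$ admitted by exactly one of the two restrictions. Set $N_v=0$ if $v$ does not enroll.

Let $\alpha>0$ solve $m\int e^{-\alpha u}F(du)=1$. Put $B\triangleq e^{\alpha\Pi}$ and $v=\lfloor B^{-j}D\rfloor$. It remains to show that $\mathbb EN_v\to0$.

For bounded offspring and bounded nonlattice delays, the number of arrivals by time $s$, multiplied by $e^{-\alpha s}$, converges almost surely. The limit is finite, and it is positive on survival (Nerman, 1981). Thus $T^D-T^v\to t$ on survival, while the probability that $v$ enrolls and the process dies out tends to zero. Given that $v$ enrolls, its subtree has a fixed law, under which the probability of an arrival within $\delta$ of $T^v+t$ tends to zero with $\delta$. Therefore $N_v\to0$ in probability.

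After the $k$th arrival, for $k\ge\kappa_0$, the number of recruits still on their way is $\kappa_0+\sum_{i\le k}(M^i-1)$. The offspring counts $M^i$, taken in arrival order, are i.i.d. By Hoeffding's inequality and a union bound, this sum is at least $(m-1)v/2$ for all $k\ge v$, except with probability $Ce^{-cv}$.

Every pending recruit arrives within $t_{\max}$. Outside the exceptional event, $T^D-T^v$ is therefore bounded by a constant depending on $j$. So is $N_v$, because offspring are bounded and delays are at least $t_{\min}$. On the exceptional event, $N_v\le D+C$. It follows that $\mathbb EN_v\to0$.

The probability that $v$ enrolls is bounded below by the survival probability. Equations (14) and (15) and Markov's inequality now prove the theorem with $c=1/64$. ∎
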